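# When Does Data Augmentation Amplify Label Noise? Exact Constants and Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation (DA) is routinely applied to data with unreliable labels. Zheng and Teng (2026) measure the effect of label noise by the distance between the noisy and clean risk minimizers, and give sufficient conditions for DA to increase or decrease it. We replace these conditions by exact results. For an unrestricted hypothesis class, the worst-case factor by which a DA kernel $T$ multiplies this distance is $1+\alpha(T)(\kappa-1)$. Here $\alpha(T)\in[0,1]$ depends only on the kernel, and $\kappa\in[1,\infty]$ depends only on how the loss turns label laws into predictions. We then classify all closed classes of bounded real-valued hypotheses. Unless a class is a singleton, consists of constants, or interpolates every finite data set, an arbitrarily weak augmentation can turn a zero distance into a positive one. This gives a necessary and sufficient condition for DA never to be detrimental. For individual data distributions, we derive a criterion that uses only the noisy minimizers and is exact in the small-noise limit. We also obtain the sharp constants for domain generalization.

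## 1 Introduction

Augmentation lets several training inputs produce the same augmented input, so a learner trained with it averages their labels. When some labels are wrong, this averaging can cancel the errors. It can also carry them to places where the prediction is more fragile. Experiments show that the choice of augmentation matters greatly under label noise (Nishi et al., 2021).

Zheng and Teng (2026) formalized the question through two *noise errors*. The first, $\varepsilon$, is the $L_1$ distance between the risk minimizers for noisy and clean labels. The second, $\varepsilon_{DA}$, is the same distance after augmentation. DA is beneficial when $\varepsilon_{DA}\le\varepsilon$ and detrimental otherwise. Their central theorem, the Non-Trivial Sufficient Condition, gives one test for each order. They note that the tests are loose, and leave open both their sharpening and the cases in which neither applies. In fact, neither test can ever be passed (Proposition 4), so a different approach is needed.

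In this work, we determine how the loss, the kernel and the hypothesis class govern the comparison. The contributions are as follows.

1. For unrestricted classes, we find the least constant $A$ such that $\varepsilon_{DA}\le A\varepsilon$ for all data (Theorem 6). The formula holds for every kernel and every loss with a unique, continuous Bayes prediction, including multiclass losses.
2. We classify all closed classes of bounded real-valued hypotheses, with no convexity or smoothness assumption (Theorem 8). Apart from trivial classes, DA is never detrimental exactly when the class interpolates and the Bayes prediction is affine in the label law (Corollary 9).
3. For non-affine predictions, we show that the noisy distribution alone can be compatible with both strict orders (Theorem 5). Given a bound on the noise, we provide observable tests with asymptotically optimal thresholds (Theorem 10). Corollary 11 treats several domains.

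## 2 Related Works

Theories of DA have modeled it by Markov chains (Dao et al., 2019) and by averaging over groups (Chen et al., 2020). The closest work is Zheng and Teng (2026), whose model and error measures we adopt. Iacovissi et al. (2026) derive Bayes-risk identities under Markov corruptions of inputs and labels, and van Rooyen (2026) studies data processing for constrained decision rules. Both compare optimal *risks*, whereas we compare distances between *minimizers*. He and Huang (2026) quantify the squared-error gain from smoothing weak labels by a reversible kernel that nearly preserves the target. We assume neither reversibility nor label preservation.

Some of our ingredients are classical. Bregman losses are minimized by the mean (Banerjee et al., 2005), and for these losses $\varepsilon_{DA}\le\varepsilon$ is just the conditional Jensen inequality. The behavior of nonlinear links under marginalization is studied in statistics as non-collapsibility (Neuhaus and Jewell, 1993; Greenland et al., 1999).

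Capraro and Fritz (2013, Lemma 8) prove that a metric on a convex set comes from a norm if mixing with a common point contracts it by the mixing weight. This corresponds to our case $\kappa=1$, and their comparison of parallel segments is a precursor of Definition 2 and Lemma 13. The representation in Proposition 7 uses the standard expected-utility argument (Herstein and Milnor, 1953). To our knowledge, the exact formula in Theorem 6 and the classification in Theorem 8 are new.

## 3 A Classical Learning Perspective

### 3.1 Setup

**Basic Data Assumption.** The input space $\mathcal X$ is standard Borel with at least two points. The label space $\mathcal Y$ is compact metric. We fix a weakly closed convex set $\mathcal Q$ of admissible laws on $\mathcal Y$, for example all of them.

A *data model* consists of an input law $\mu$ and measurable families $p_x,q_x\in\mathcal Q$. These are the conditional laws of the noisy and the clean label, respectively. Every such pair arises from a noise model $P(\tilde y\mid x,y)$ that changes the label at $x$ with probability $\mathrm{TV}(p_x,q_x)$. We call $\int\mathrm{TV}(p_x,q_x)\,d\mu$ the *noise rate*.

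**Data Augmentation.** A DA kernel $T$ is a Markov kernel from $\mathcal X$ to a standard Borel space $\mathcal X'$. We draw $X\sim\mu$ and $X'\sim T(\cdot\mid X)$, and keep the label. Write $\mu T$ for the law of $X'$ and $\pi_{x'}$ for the law of $X$ given $X'=x'$. The augmented label laws are
$$\bar p_{x'}=\int p_x\,\pi_{x'}(dx),\qquad \bar q_{x'}=\int q_x\,\pi_{x'}(dx).$$
The pair $(\mu,T)$ is *lossless* if $\pi_{X'}$ is almost surely a point mass, and *lossy* otherwise.

**Others.** Predictions lie in a metric space $(\mathcal A,d)$, with $d(a,b)=|a-b|$ when $\mathcal A\subseteq\mathbb R$. Fix a cost $c(a,y)\ge0$ and a hypothesis class $\mathcal H$. Let $h^*$ and $h^{*c}$ minimize the noisy and clean expected costs, and let $h^*_{DA}$ and $h^{*c}_{DA}$ do so after augmentation. The noise errors, written $\varepsilon_\eta$ and $\varepsilon_{\eta_{DA}}$ by Zheng and Teng, are
$$\varepsilon=\mathbb E\,d\big(h^*(X),h^{*c}(X)\big),\qquad \varepsilon_{DA}=\mathbb E\,d\big(h^*_{DA}(X'),h^{*c}_{DA}(X')\big).$$

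**Assumption 1 (Bayes Prediction).** For each $p\in\mathcal Q$, the function $a\mapsto\int c(a,y)\,p(dy)$ has a unique minimizer $F(p)$. The minimal values are bounded, and $F$ is continuous and nonconstant.

**Remarks:** (a) This assumption is in force throughout. If $\mathcal A$ is compact and $c$ is continuous, uniqueness implies continuity of $F$. (b) Put $\rho(p,q)=d(F(p),F(q))$. If $\mathcal H$ is *unrestricted*, meaning that it contains all measurable predictors, then
$$\varepsilon=\mathbb E\,\rho(p_X,q_X),\qquad \varepsilon_{DA}=\mathbb E\,\rho(\bar p_{X'},\bar q_{X'}).$$
These identities, and hence our upper bounds, also hold for any class containing the four Bayes predictors.

**Definition 2 (Distortion of the Loss).** Let $\kappa$ be the least constant such that
$$\rho(r_1,r_0)\le\kappa\,t\,\rho(p,q)$$
whenever $p,q,r_0,r_1\in\mathcal Q$ and $t>0$ satisfy $r_1-r_0=t(p-q)$. Put $\kappa=\infty$ if there is no such constant.

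**Remarks:** (a) The number $\kappa$ compares the slopes of $F$ along parallel segments. (b) Always $\kappa\ge1$, with equality if $F$ is an affine map into a normed space.

**Definition 3 (Ambiguity of the Kernel).** For laws $\mu_0,\mu_1$ on $\mathcal X$, let $\beta(\mu_0,\mu_1)$ be the mass of the part of $\mu_1T$ that is absolutely continuous with respect to $\mu_0T$. Define
$$\alpha(T)=\sup\{\beta(\mu_0,\mu_1):\mu_0\text{ and }\mu_1\text{ are mutually singular}\}.$$

**Remarks:** (a) An injective transformation has $\alpha=0$. (b) Replacing the input by a new blank symbol with probability $\lambda$ gives $\alpha=\lambda$. (c) Gaussian noise of any positive variance has $\alpha=1$. So does mirroring an image with any probability in $(0,1)$.

### 3.2 A Warm-up Analysis

For hypotheses with values in $[0,\upsilon]$, the Non-Trivial Sufficient Condition of Zheng and Teng orders $\varepsilon$ and $\varepsilon_{DA}$ provided that some $h$ satisfies
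$$\Big|\,\mathbb E|h(X)-h^*(X)|-\mathbb E|h(X')-h^*_{DA}(X')|\,\Big|\ \ge\ \mathbb Eh(X)+\mathbb Eh(X')+2\upsilon.\tag{1}$$

**Proposition 4.** If $\upsilon>0$, condition (1) never holds.

All proofs are in Appendix A. The next result describes what can happen for a given input law and kernel.

**Theorem 5 (Three Regimes).** Let $\mathcal A\subseteq\mathbb R$, let $\mathcal H$ be unrestricted, and fix $(\mu,T)$.

1. If $(\mu,T)$ is lossless, then $\varepsilon_{DA}=\varepsilon$ for all label laws.
2. If $(\mu,T)$ is lossy and $F$ is affine, then $\varepsilon_{DA}\le\varepsilon$ for all label laws, with strict inequality for some.
3. If $(\mu,T)$ is lossy and $F$ is not affine, there is a noisy distribution for which one clean distribution gives $\varepsilon_{DA}<\varepsilon$ and another gives $\varepsilon_{DA}>\varepsilon$.

**Remarks:** (a) No lossy augmentation satisfies $\varepsilon_{DA}\ge\varepsilon$ for all label laws. (b) In the third regime, no test based only on the noisy distribution can always decide the order. In particular, lowering the threshold in (1) cannot produce such a test.

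### 3.3 Analysis

We now determine how large the amplification can be. Let $A(T)$ be the least constant such that $\varepsilon_{DA}\le A(T)\,\varepsilon$ for every data model, with $A(T)=\infty$ if none exists.

**Theorem 6 (Exact Amplification Factor).** Let $\mathcal H$ be unrestricted. For every kernel $T$,
$$A(T)=1+\alpha(T)\,(\kappa-1),$$
where $0\cdot\infty=0$. The value is unchanged if only noise rates below a given positive number are allowed. If $\mu$ is fixed and $\pi_{X'}$ is almost surely atomless, the least constant over all label laws is $\kappa$.

**Remarks:** (a) The kernel $T$ is never detrimental if and only if $\alpha(T)=0$ or $\kappa=1$. (b) Amplification does not compound: any composition of augmentations has factor at most $\kappa$. (c) For Gaussian augmentation and any atomless $\mu$, the factor is exactly $\kappa$, however small the variance.

For real-valued predictions, $\kappa$ has a closed form.

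**Proposition 7 (Value of the Distortion).** Let $\mathcal A\subseteq\mathbb R$. Then $\kappa<\infty$ if and only if $F=\psi\circ m$, where $m:\mathcal Q\to\mathbb R$ is continuous and affine, and $\psi$ is increasing and bi-Lipschitz on $m(\mathcal Q)$. In this case,
$$\kappa=\mathrm{Lip}(\psi)\,\mathrm{Lip}(\psi^{-1}).$$

Examples are given in Section 5. One might expect that restricting $\mathcal H$ reduces the amplification. The next theorem shows that the opposite holds in the worst case. For finite $S\subseteq\mathcal X$, let $\mathcal H_S\subseteq\mathcal A^S$ be the set of restrictions to $S$. Call $\mathcal H$ *closed* if every $\mathcal H_S$ is closed, and *interpolating* if $\mathcal H_S=\mathcal A^S$ for every finite $S$.

**Theorem 8 (Classification of Hypothesis Classes).** Let $\mathcal X'=\mathcal X$ have at least three points. Let $\mathcal A$ be a compact interval, $c$ be continuous, and $F(\mathcal Q)=\mathcal A$. Let $\mathcal H$ be nonempty and closed.

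1. If $\mathcal H$ is a singleton or consists of constants, then $\varepsilon_{DA}=\varepsilon$ always, provided ties are broken in the same way before and after DA.
2. If $\mathcal H$ is interpolating, then $\varepsilon$ and $\varepsilon_{DA}$ take their unrestricted values whenever $\mu$ and $\mu T$ have finite support.
3. In all other cases, for every $\delta>0$ there are a finitely supported data model with noise rate at most $\delta$ and a kernel such that
$$\varepsilon=0<\varepsilon_{DA}$$
for every choice of the four minimizers. The kernel replaces one specific input by another with probability at most $\delta$, and fixes all other inputs.

**Remarks:** (a) The condition $F(\mathcal Q)=\mathcal A$ says that each available prediction is optimal for some label law. (b) Continuously parametrized classes with compact parameter sets are closed. (c) On an infinite input space, no class of finite pseudo-dimension interpolates. (d) The squared cost equals the 0–1 cost for binary labels and binary hypotheses. Hence part 3 applies, under the 0–1 cost, to every class of binary classifiers not covered by part 1.

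**Corollary 9 (Necessary and Sufficient Condition).** In the setting of Theorem 8, the following are equivalent.

1. The inequality $\varepsilon_{DA}\le\varepsilon$ holds for all data models and kernels with $\mu$ and $\mu T$ finitely supported.
2. The class $\mathcal H$ is a singleton, or it consists of constants, or it is interpolating and $F$ is affine.

Finally, we give a replacement for (1) that applies to an individual distribution. Suppose that $F(p)=\psi(m(p))$, where $m(p)=\int\phi\,dp$ for a continuous $\phi:\mathcal Y\to[0,1]$, and $\psi$ is $C^1$ with $\psi'>0$ on $m(\mathcal Q)$. Put $W=\psi'\circ\psi^{-1}$, let $\omega$ be the modulus of continuity of $\log\psi'$, and define the *gain*
$$\Lambda(x)=\frac{\int W(h^*_{DA}(x'))\,T(dx'\mid x)}{W(h^*(x))}.$$

**Theorem 10 (Observable Condition).** Let $\mathcal H$ be unrestricted and $F$ be as above. Fix $\mu$, $T$, the noisy laws $p_x$, a number $\eta>0$, and a set $S$ with $\mu(S)>0$. Let $\mathcal N$ consist of the clean families $(q_x)$ with $\mathrm{TV}(p_x,q_x)\le\eta\mathbf 1_S(x)$ and $\varepsilon>0$. Let $\mathcal N_1\subseteq\mathcal N$ consist of those for which $m(p_x)-m(q_x)$ does not change sign. Let $\Lambda_+$ and $\Lambda_-$ be the essential supremum and infimum of $\Lambda$ on $S$. Then
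$$\Lambda_+\le\sup_{\mathcal N}\frac{\varepsilon_{DA}}{\varepsilon}\le e^{2\omega(\eta)}\Lambda_+,\qquad e^{-2\omega(\eta)}\Lambda_-\le\inf_{\mathcal N_1}\frac{\varepsilon_{DA}}{\varepsilon}\le\Lambda_-.$$

**Remarks:** (a) The gain involves no clean quantity. One may take $S=\mathcal X$ if the location of the noise is unknown. (b) For DA to be beneficial throughout $\mathcal N$, the condition $\Lambda_+\le e^{-2\omega(\eta)}$ is sufficient and $\Lambda_+\le1$ is necessary. The two thresholds meet as $\eta\to0$. (c) If $\Lambda_->e^{2\omega(\eta)}$, then DA is detrimental throughout $\mathcal N_1$. This covers, for example, binary labels flipped in only one direction.

## 4 A Domain Generalization Perspective

### 4.1 Setup

Consider $E\ge2$ source domains with pairwise distinct data models and input laws $\mu_1,\dots,\mu_E$. Let $\mathcal H$ be unrestricted. As in Zheng and Teng (2026), each domain has its own minimizers. We write $\bar\varepsilon$ and $\bar\varepsilon_{DA}$ for the averages of the domain-wise noise errors.

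In practice, one often trains a single predictor on all domains. We therefore also consider the noise error $\varepsilon^{\rm pool}_{DA}$ of the uniform mixture of the augmented domains. Its input law is $\bar\nu=E^{-1}\sum_e\mu_eT$.

### 4.2 Analysis

**Corollary 11.** For every kernel $T$, the least constants in
$$\bar\varepsilon_{DA}\le A_1\,\bar\varepsilon\qquad\text{and}\qquad\varepsilon^{\rm pool}_{DA}\le A_2\,\bar\varepsilon$$
are $A_1=1+\alpha(T)(\kappa-1)$ and $A_2=\kappa$.

**Remarks:** (a) Neither constant depends on the number of domains. (b) Pooling has factor $\kappa$ even without DA, and DA does not increase this factor. (c) Suppose that $\kappa<\infty$ and a target input law is at most $C\bar\nu$. Then the noisy and clean pooled minimizers differ by at most $C\kappa\bar\varepsilon$ on the target domain.

## 5 Discussion

**(1) Values of $\kappa$.** The following values come from Definition 2 and Proposition 7.

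| Loss and admissible labels | $\kappa$ |
|---|---|
| Squared loss | $1$ |
| Multiclass cross-entropy, probability outputs, any norm | $1$ |
| Logistic loss, score outputs, log-odds in $[-B,B]$ | $\cosh^2(B/2)$ |
| $\lvert a-y\rvert^k$ with $k>1$, $k\ne2$, all binary label laws | $\infty$ |

For the third row, $\psi(f)=\log(f/(1-f))$, so $W(a)=4\cosh^2(a/2)$. For the last row, $\psi(f)=f^\gamma/(f^\gamma+(1-f)^\gamma)$ with $\gamma=1/(k-1)$, which is not bi-Lipschitz near $0$. Thus boundedness, convexity and Lipschitz continuity of the loss do not suffice for any finite factor.

**(2) Both tests in Theorem 10 can be passed.** Take the logistic loss with $B\ge3$, and let $T$ merge two equally likely inputs. If their noisy class probabilities are $0.2$ and $0.8$, then $\Lambda=0.64$ at both, so DA reduces the effect of all sufficiently small noise. If the probabilities are $0.5$ and $0.9$, then $\Lambda=25/21$ at the first input, so DA amplifies small noise located there.

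**(3) Mixup.** Suppose that the input $\lambda X_1+(1-\lambda)X_2$ is charged the cost $\lambda c(\cdot,Y_1)+(1-\lambda)c(\cdot,Y_2)$. This is equivalent to keeping $Y_1$ with probability $\lambda$ and $Y_2$ otherwise. Mixup is then an input kernel depending only on $\mu$, a reformulation noted by Huszár (2017). For unrestricted classes, its factor is therefore at most $\kappa$.

## 6 Conclusion

For unrestricted classes, the worst-case effect of DA on the noise error is determined by one number for the loss and one for the kernel. Every nontrivial closed class of bounded real-valued hypotheses that fails to interpolate admits unbounded amplification.

These results concern population minimizers and their sensitivity to label noise. They do not bound finite-sample error or the bias that DA introduces on clean data. Theorem 8 chooses the kernel according to the class, so a particular kernel may still be safe for a particular restricted class.

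## Appendix A. Lemmas & Proofs

### A.1 Lemmas

Fix refining finite Borel partitions $\mathcal P_k$ that generate the $\sigma$-field of $\mathcal X$. Let $C_k(x)$ be the cell containing $x$, so that $\bigcap_kC_k(x)=\{x\}$.

**Lemma 12 (Mixtures).** Let $\kappa<\infty$. Every random pair $(p,q)$ in $\mathcal Q^2$ satisfies $\rho(\mathbb Ep,\mathbb Eq)\le\kappa\,\mathbb E\rho(p,q)$.

*Proof.* Suppose first that the pair takes finitely many values $(p_i,q_i)$, with probabilities $w_i$. Pass from $\sum w_ip_i$ to $\sum w_iq_i$ by replacing one term at a time. Consecutive mixtures differ by $w_i(p_i-q_i)$, so their $\rho$-distance is at most $\kappa w_i\rho(p_i,q_i)$. The triangle inequality gives the claim.

Finitely supported laws are weakly dense among laws on the compact space $\mathcal Q^2$. Both sides of the inequality are weakly continuous in the law, so the general case follows. ∎

**Lemma 13 (Dilution).** Let $p,q,r_0,r_1\in\mathcal Q$ satisfy $r_1-r_0=t(p-q)$ with $t>0$. Put $r_s=(1-s)r_0+sr_1$ and
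$$J(u)=\int_0^1\rho\big((1-u)r_s+up,\ (1-u)r_s+uq\big)\,ds.$$
Then $J(0)=0$, $J(1)=\rho(p,q)$, and $\liminf_{u\downarrow0}J(u)/u\ge\rho(r_1,r_0)/t$.

*Proof.* The endpoint values are immediate. For small $u>0$, put
$$z_s=(1-u)r_s+uq,\qquad\delta=\frac{u}{t(1-u)},\qquad n=\lfloor1/\delta\rfloor-1.$$
Then $(1-u)r_s+up=z_{s+\delta}$ for $s\le1-\delta$. Therefore
$$J(u)\ge\int_0^\delta\sum_{j=0}^{n-1}\rho(z_{s+(j+1)\delta},z_{s+j\delta})\,ds\ge\int_0^\delta\rho(z_{s+n\delta},z_s)\,ds.$$
As $u\downarrow0$, the last integrand tends to $\rho(r_1,r_0)$ uniformly on $[0,\delta]$, and $\delta/u\to1/t$. ∎

**Lemma 14 (Ambiguous Outputs).** Fix $\mu$, and let $G$ be the set of $x'$ for which $\pi_{x'}$ is not a point mass. Then $T(G\mid x)\le\alpha(T)$ for $\mu$-almost every $x$.

*Proof.* The set $G$ is measurable, since $x'\in G$ exactly when $0<\pi_{x'}(C)<1$ for some cell $C$ of some $\mathcal P_k$.

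Write $\alpha=\alpha(T)$, and suppose that $B=\{x:T(G\mid x)>\alpha\}$ has positive measure. Then $\Pr(X\in B,X'\in G)>\alpha\mu(B)$. If $X'\in G$, then $\pi_{X'}(C_k(X))$ decreases to $\pi_{X'}(\{X\})<1$. Hence, for some $k$,
$$\Pr\big(X\in B,\ \pi_{X'}(C_k(X))<1\big)>\alpha\mu(B).$$
Put $G_C=\{x':\pi_{x'}(C)<1\}$. Some cell $C\in\mathcal P_k$ then satisfies
$$\Pr(X\in B\cap C,\ X'\in G_C)>\alpha\mu(B\cap C).$$
In particular, both $B\cap C$ and $C^c$ have positive measure.

The laws $\mu_1=\mu(\cdot\mid B\cap C)$ and $\mu_0=\mu(\cdot\mid C^c)$ are mutually singular. The density of $\mu_0T$ with respect to $\mu T$ is $\pi_{x'}(C^c)/\mu(C^c)$, which is positive on $G_C$. Since $\mu_1T\ll\mu T$, the restriction of $\mu_1T$ to $G_C$ is absolutely continuous with respect to $\mu_0T$. Thus $\beta(\mu_0,\mu_1)\ge\mu_1T(G_C)>\alpha$, a contradiction. ∎

**Lemma 15 (Parallel Slopes).** If $U(m,s)=U_0(m)+sU_1(m)$ is concave on an open rectangle, then $U_1$ is constant.

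*Proof.* The function $U$ is continuous, hence so are $U_0$ and $U_1$. Mollifying in $m$ preserves concavity and the form of $U$ on slightly smaller rectangles. The Hessian of the mollified function has determinant $-(U_1')^2$, which must be nonnegative. So every mollification of $U_1$ is constant, and therefore $U_1$ is constant. ∎

### A.2 Proofs

When $F$ is real-valued, $p^0$ and $p^1$ denote laws in $\mathcal Q$ that minimize and maximize $F$.

**Proof of Proposition 4.** The two expectations on the left of (1) lie in $[0,\upsilon]$, so the left side is at most $\upsilon$. The right side is at least $2\upsilon$. ∎

**Proof of Theorem 5.** In the lossless case, $\pi_{X'}=\delta_X$ almost surely, which gives part 1. In the lossy case, there is a cell $C$ such that $u=\pi_{X'}(C)$ lies in $(0,1)$ with positive probability. Note that $\mathbb Eu=\mu(C)$.

If $F$ is affine, then
$$h^*_{DA}(X')-h^{*c}_{DA}(X')=\mathbb E[h^*(X)-h^{*c}(X)\mid X'],$$
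and Jensen's inequality gives $\varepsilon_{DA}\le\varepsilon$. Taking $(p_x,q_x)=(p^1,p^0)$ on $C$ and $(p^0,p^1)$ elsewhere gives $\varepsilon_{DA}=\varepsilon\,\mathbb E|2u-1|<\varepsilon$.

If $F$ is not affine, it differs from its chord on some segment. Restrict to a maximal open subsegment on which the difference is nonzero, and call its endpoints $r_0,r_1$. Then
$$\zeta(s)=F((1-s)r_0+sr_1)-(1-s)F(r_0)-sF(r_1)$$
has a constant strict sign on $(0,1)$. Let $p_x=r_1$ on $C$ and $p_x=r_0$ elsewhere. Then $\mathbb Eh^*_{DA}(X')-\mathbb Eh^*(X)=\mathbb E\zeta(u)\ne0$. The choice $q_x\equiv p^0$ gives $\varepsilon_{DA}-\varepsilon=\mathbb E\zeta(u)$, whereas $q_x\equiv p^1$ gives $\varepsilon_{DA}-\varepsilon=-\mathbb E\zeta(u)$. ∎

**Proof of Theorem 6.** *Upper bound.* Let $G$ be as in Lemma 14. On $\{X'\notin G\}$, we have $\rho(\bar p_{X'},\bar q_{X'})=\rho(p_X,q_X)$ almost surely. If $\alpha(T)=0$, that lemma therefore gives $\varepsilon_{DA}=\varepsilon$. Otherwise, we may assume $\kappa<\infty$. Applying Lemma 12 conditionally on $X'\in G$, and then Lemma 14, gives
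$$\varepsilon_{DA}\le\mathbb E\Big[\rho(p_X,q_X)\big(1+(\kappa-1)T(G\mid X)\big)\Big]\le\big(1+\alpha(T)(\kappa-1)\big)\varepsilon.$$

*Lower bound.* Suppose that a finite constant $A$ is valid for all sufficiently small noise rates. Fix $p,q,r_0,r_1,t$ as in Lemma 13. Fix mutually singular laws $\mu_0,\mu_1$ and a set $C$ with $\mu_1(C)=1$ and $\mu_0(C)=0$. Write $\beta=\beta(\mu_0,\mu_1)$.

For $w\in(0,1)$ and $s\in[0,1]$, take $\mu=(1-w)\mu_0+w\mu_1$ and
$$(p_x,q_x)=\begin{cases}(p,q),&x\in C,\\(r_s,r_s),&x\notin C.\end{cases}\tag{2}$$
The noise rate is at most $w$, and $\varepsilon=w\rho(p,q)$. Put $u_w(x')=\pi_{x'}(C)$, so that $u_w\,d(\mu T)=w\,d(\mu_1T)$. Averaging over $s$ gives, for small $w$,
$$A\rho(p,q)\ge\frac1w\int_0^1\varepsilon_{DA}\,ds=\int\frac{J(u_w)}{u_w}\,d(\mu_1T).\tag{3}$$
On the part of $\mu_1T$ singular to $\mu_0T$, we have $u_w=1$. On the absolutely continuous part, with density $g$, we have $0<u_w=wg/(1-w+wg)\to0$ as $w\to0$. Fatou's lemma and Lemma 13 give
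$$A\rho(p,q)\ge(1-\beta)\rho(p,q)+\beta\,\rho(r_1,r_0)/t.\tag{4}$$
Choosing $(r_1,r_0,t)=(p,q,1)$ with $\rho(p,q)>0$ shows that $A\ge1$. If $\beta>0$, then (4) shows that $(A-1+\beta)/\beta$ is an admissible constant in Definition 2. In both cases, $A\ge1+\beta(\kappa-1)$. Now take the supremum over $\mu_0,\mu_1$.

*Fixed $\mu$.* Lemma 12 gives the upper bound $\kappa$. Suppose that a finite $A$ is valid for this $\mu$. Use the labels (2) for each cell $C\in\mathcal P_k$, average over $s$, and sum over the cells. With $u_k=\pi_{X'}(C_k(X))$, which is almost surely positive, we obtain
$$A\rho(p,q)\ge\sum_{C\in\mathcal P_k}\mathbb E\,J(\pi_{X'}(C))=\mathbb E\,\frac{J(u_k)}{u_k}.$$
Since the posteriors are atomless, $u_k\to0$ almost surely. Fatou's lemma and Lemma 13 give $A\rho(p,q)\ge\rho(r_1,r_0)/t$. Hence $A\ge\kappa$. ∎

**Proof of Proposition 7.** Suppose that $\kappa<\infty$. Put $p^s=(1-s)p^0+sp^1$ and $\psi(s)=F(p^s)$. Apply Definition 2 in both directions to the parallel segments $[p^0,p^1]$ and $[p^s,p^{s'}]$. This shows that $\psi$ is bi-Lipschitz, hence increasing. Its range is $F(\mathcal Q)$, so $m=\psi^{-1}\circ F$ is well defined and continuous.

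By Definition 2, replacing a component of a mixture by a law with the same value of $F$ leaves $F$ of the mixture unchanged. Therefore
$$F(\lambda p+(1-\lambda)q)=F\big(\lambda p^{m(p)}+(1-\lambda)p^{m(q)}\big)=\psi\big(\lambda m(p)+(1-\lambda)m(q)\big),$$
and $m$ is affine.

Conversely, let $F=\psi\circ m$ as stated. If $r_1-r_0=t(p-q)$, then $m(r_1)-m(r_0)=t(m(p)-m(q))$. So $\kappa$ is at most the ratio of the supremum to the infimum of the difference quotients of $\psi$. Pairs of subsegments of $[p^0,p^1]$ realize every pair of such quotients, so equality holds. ∎

**Proof of Theorem 8.** Part 1 is clear for a singleton. The risk of a constant depends only on the label marginal, which DA preserves, so part 1 also holds for constants. Part 2 holds because an interpolating class contains the pointwise minimizer on every finite support. We prove part 3 by contradiction.

*Preliminaries.* Rescale so that $\mathcal A=[0,1]$. We use only the label laws $(1-f)p^0+fp^1$, which we identify with $f\in[0,1]$. The total variation distance between two of them is at most $|f-f'|$. Write the expected cost as
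$$L(a,f)=L(a,0)-f\theta(a),$$
and let $\psi(f)$ be its minimizer. We apply $\psi$ to vectors coordinatewise. The function $\psi$ is continuous, its level sets are intervals, $\psi(0)=0$, and $\psi(1)=1$. Hence it is nondecreasing and onto.

If $a=\psi(f)<a'=\psi(f')$, then $f<f'$, and the affine function $L(a',\cdot)-L(a,\cdot)$ is positive at $f$ and negative at $f'$. This gives the following fact.

- **(P1)** The function $\theta$ is continuous and strictly increasing. For each $e$, the function $L(\cdot,e)$ is strictly decreasing on $[0,\psi(e)]$ and strictly increasing on $[\psi(e),1]$.

A *problem* $P=(\mu,f)$ is a finitely supported finite measure $\mu$ with labels $f(x)\in[0,1]$. Problems are added as joint measures on inputs and labels, and we identify hypotheses that agree on the support. The risk of each hypothesis is linear in $P$. On a fixed finite set, the minimal risk $V(P)$ is therefore concave. By compactness it is continuous, and limits of minimizers are minimizers. We use two further facts.

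- **(P2)** A hypothesis optimal for $P$ and $Q$ is optimal for their nonnegative combinations, so $V$ is affine on $[P,Q]$. Conversely, suppose that $V$ is affine on a segment of problems with a common input measure. A minimizer at an interior point is then optimal on the whole segment, since its excess risk is affine, nonnegative, and zero at an interior point. In particular, a unique minimizer at any point of the segment is optimal throughout.
- **(P3)** If $h\in\mathcal H$ and $\psi(r)=h$ on the support of $\mu$, then $h$ is the unique minimizer for $(\mu,r)$.

Write $P\sim Q$ if $P$ and $Q$ have the same input measure and a common minimizer. A *move* is a kernel that sends one input to another with some probability and fixes all other inputs. Suppose that $\mathcal H$ is not covered by parts 1 and 2, and that the conclusion of part 3 fails for some $\delta>0$.

*Step 1: every move preserves $\sim$.* Let $P\sim Q$, with input measure $\mu$ and common minimizer $h=\psi(r)$. Assume first that their labels differ by at most $\delta$, and that $T$ is a move with probability at most $\delta$.

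For $\xi>0$, the problems $P+\xi(\mu,r)$ and $Q+\xi(\mu,r)$ both have $h$ as their unique minimizer. After normalization, they form a data model with noise rate at most $\delta$ and $\varepsilon=0$. By assumption, some choice of minimizers gives $\varepsilon_{DA}=0$, so their images under $T$ have a common minimizer. Letting $\xi\to0$ gives $PT\sim QT$.

For arbitrary $P\sim Q$, this shows that $V$ is affine on every sufficiently short subsegment of $[PT,QT]$, hence on the whole segment. So $PT\sim QT$ again. Every move with probability below $1$ is a power of a move with probability at most $\delta$. Probability $1$ follows by continuity.

Consequently, the following two operations preserve $\sim$.

- **Relocation.** Split the support into one or two groups, and send the groups to prescribed distinct points. To do this by moves, first merge each group onto one of its own points. Then move the resulting atoms through vacant points, which is possible because $|\mathcal X|\ge3$.
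- **Shrinking.** For a positive probability vector $\mu$ on two points and $0<\lambda\le1$, replace $f$ by $\bar f\mathbf 1+\lambda(f-\bar f\mathbf 1)$, where $\bar f=\mu\cdot f$. The corresponding kernel has transition probabilities $t_{12}=(1-\lambda)\mu_2$ and $t_{21}=(1-\lambda)\mu_1$. It is a move $1\to2$ with probability $t_{12}/(1-t_{21})$, followed by a move $2\to1$ with probability $t_{21}$.

*Step 2: reduction to two points.* Choose $x_1$ at which two hypotheses differ. Choose a nonconstant $h\in\mathcal H$ and a point $x_2$ with $h(x_2)\ne h(x_1)$. The compact set $K=\mathcal H_{\{x_1,x_2\}}\subseteq[0,1]^2$ has at least two elements and contains an off-diagonal point.

We claim that $K\ne[0,1]^2$. Since $\mathcal H$ does not interpolate, there are a finite set $S$ and labels $f$ with $\psi(f)\notin\mathcal H_S$. Let $\mu$ be uniform on $S$, and let $\psi(r)$ be a minimizer for $(\mu,f)$. Then $(\mu,f)\sim(\mu,r)$, and $\psi(f(z))\ne\psi(r(z))$ for some $z\in S$. Relocate $z$ to $x_1$ and the rest of $S$ to $x_2$. If $K$ were the whole square, the minimizers of the two resulting problems would differ at $x_1$, contrary to Step 1.

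From now on, all problems are supported on $\{x_1,x_2\}$, and $\mu$ denotes a positive probability vector. Let $K_i$ be the coordinate projections of $K$, and put $V_i(m)=\min_{a\in K_i}L(a,m)$. By relocation, $V_1$ and $V_2$ are affine on exactly the same intervals.

*Step 3: a property of off-diagonal minimizers.* Suppose that $g=\psi(r)\in K$ has $g_1\ne g_2$ and is optimal for a problem $(\mu^0,f)$ with $\psi(f)\ne g$. We claim that
$$g\text{ is optimal for }(\mu,(\mu\cdot r)\mathbf 1)\text{ for every }\mu,\tag{5}$$
$$g\text{ is optimal for }(\mu^0,(\mu^0\cdot f)\mathbf 1).\tag{6}$$
Put $n_i=\mu_i^0(f_i-r_i)$, so that $n\ne0$. For $0<s\le\min_i\mu_i$, with coordinatewise division,
$$(\mu,\ r+sn/\mu)=s(\mu^0,f)+(\mu-s\mu^0,r).$$
By (P2) and (P3), $g$ is optimal for this problem. Hence
$$(\mu,r)\sim(\mu,\ r+sn/\mu).\tag{7}$$

Suppose first that $n_1+n_2\ne0$. Relocating all the mass to $x_i$ shows that $V_i$ is affine between $\mu\cdot r$ and $\mu\cdot r+(n_1+n_2)\min_j\mu_j$. As $\mu$ varies, the interiors of these intervals cover the open interval between $r_1$ and $r_2$. So $V_i$ is affine between $r_1$ and $r_2$.

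Since $(\mu^0,r)\sim(\mu^0,f)$, the function $V_i$ is also affine between $\mu^0\cdot r$ and $\mu^0\cdot f$. The point $\mu^0\cdot r$ lies strictly between $r_1$ and $r_2$, so $V_i$ is affine on the interval $I$ spanned by $r_1$, $r_2$ and $\mu^0\cdot f$. At $r_i$, the unique minimizer in $K_i$ is $g_i$. By (P2), $g_i$ is optimal in $K_i$ throughout $I$. Thus $g$ is optimal for every problem with labels in $I^2$, which proves (5) and (6).

Suppose next that $n_1+n_2=0$, and put $\bar r=\mu\cdot r$. The vectors $n/\mu$ and $r-\bar r\mathbf 1$ are nonzero and have $\mu$-mean zero, so they are proportional. For small $s$, therefore,
$$r+sn/\mu=\bar r\mathbf 1+(1+\tau)(r-\bar r\mathbf 1),\qquad0<|\tau|<1.$$
Apply shrinking to (7). It shows that the function $\ell\mapsto V(\mu,\bar r\mathbf 1+\ell(r-\bar r\mathbf 1))$ is affine between $\lambda$ and $(1+\tau)\lambda$ for every $\lambda\in(0,1]$. The interiors of these intervals cover $(0,1)$, so the function is affine on $[0,1]$. Since $g$ is the unique minimizer at $\ell=1$, it is optimal at $\ell=0$. This proves (5). Statement (6) follows because $\mu^0\cdot f=\mu^0\cdot r$.

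*Step 4: such a minimizer exists.* Consider the two connected, relatively open triangles $\{a_1<a_2\}$ and $\{a_1>a_2\}$ in $[0,1]^2$. Suppose that $K$ meets one of them without containing it. Then some off-diagonal $b\in K$ is a limit of points $\psi(f^k)\notin K$. Pass to a subsequence with $f^k\to f$, so that $\psi(f)=b$. For uniform $\mu$, minimizers $g^k$ for $(\mu,f^k)$ converge to $b$ by (P3). For large $k$, the point $g^k$ satisfies the hypothesis of Step 3.

Otherwise, Step 2 implies that $K$ is one closed triangle, say $\{a_1\le a_2\}$. Let $\mu$ be uniform. The risk of $a$ for labels $(1,0)$ equals its risk for labels $(\frac12,\frac12)$ plus $(\theta(a_2)-\theta(a_1))/4$. By (P1), the point $\psi(\frac12)\mathbf 1$ minimizes both risks. Exchanging the two inputs by relocation gives $(\mu,(0,1))\sim(\mu,(\frac12,\frac12))$. But these problems have the distinct unique minimizers $(0,1)$ and $\psi(\frac12)\mathbf 1$. So this case cannot occur.

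Fix $g=\psi(r)$ as in Step 3, and number the two points so that $g_1<g_2$. Put
$$D(a)=\theta(a_2)-\theta(a_1),\qquad D_0=D(g)>0.$$

*Step 5: every problem $(\mu,m\mathbf 1)$ has a minimizer with $D=D_0$.* Fix $\mu$, and use the coordinates $f(m,s)=(m-s/\mu_1,\ m+s/\mu_2)$. The minimal risk is the concave function
$$U(m,s)=\min_{a\in K}\big\{\mu_1L(a_1,m)+\mu_2L(a_2,m)-sD(a)\big\}.\tag{8}$$
By uniform continuity of $\theta\circ\psi$, there is $s_1>0$ such that $D(\psi(f(m,s)))<D_0/2$ whenever $0\le s\le s_1$ and $f(m,s)\in[0,1]^2$. For $m\in(0,1)$, put
$$I_m=\{s\in(0,s_1):f(m,s)\in(0,1)^2\}.$$
This is a nonempty open interval with left endpoint $0$.

We first show the following implication:

> (∗) If some minimizer $a$ at some $(m,s)$ with $s\in I_m$ has $D(a)>D_0/2$, then $U(m,\cdot)$ is affine on $I_m$.

Take $s'>s$ in $I_m$ and a minimizer $a'$ at $(m,s')$. Adding the two optimality inequalities from (8) gives $D(a')\ge D(a)>D_0/2$. So $a'$ is off-diagonal and differs from $\psi(f(m,s'))$. By (6), it is also optimal at $(m,0)$. Hence $U(m,\cdot)$ is affine on $[0,s']$. Since $s'$ was arbitrary, (∗) follows.

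Let $\mathcal M$ be the set of $m\in(0,1)$ such that $U(m,s)=U(m,0)-sD_0$ for all $s\in I_m$. By (5) and (P3), $g$ is optimal on the segment from $(\mu\cdot r)\mathbf 1$ to $r$. Thus (∗) gives $\mu\cdot r\in\mathcal M$. By continuity of $U$, the set $\mathcal M$ is closed in $(0,1)$.

To see that $\mathcal M$ is open, take $m\in\mathcal M$ and $s\in I_m$. By (P2), every minimizer at $(m,s)$ has $D=D_0$. By compactness, every minimizer at $(m',s)$ has $D>D_0/2$ when $m'$ is near $m$. By (∗), $U(m',\cdot)$ is affine on $I_{m'}$. Lemma 15, applied on a small rectangle around $(m,s)$, shows that its slope is still $-D_0$.

Hence $\mathcal M=(0,1)$, and every minimizer at $(m,s)$ with $s\in I_m$ has $D=D_0$. Letting $s\downarrow0$ proves the claim for $0<m<1$. A further limit gives it for $m=0$ and $m=1$.

*Step 6: the contradiction.* Let $K^*=\{a\in K:D(a)=D_0\}$, which is compact. Given $b\in K_1$, choose $m$ with $\psi(m)=b$ and let $\mu\to(1,0)$ in Step 5. A limit of the minimizers lies in $K^*$, and its first coordinate minimizes $L(\cdot,m)$ over $K_1$, so it equals $b$. Thus $K^*$ projects onto $K_1$, and likewise onto $K_2$. Therefore
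$$\theta(K_2)=\theta(K_1)+D_0.\tag{9}$$
Since $|K|\ge2$, both $K_1$ and $K_2$ have at least two elements. Put $a_i=\max K_i$, so that $a_1<a_2$.

By (P1), $a_i$ is the unique minimizer in $K_i$ at $m=1$. By (P2), the set of $m$ at which $a_i$ is optimal in $K_i$ is the largest interval ending at $1$ on which $V_i$ is affine. By Step 2, this is the same interval $[e,1]$ for $i=1$ and $i=2$.

By (P1) applied to $K_1$, this interval contains every $m$ with $\psi(m)\ge a_1$. It follows that $K_2\cap[a_1,a_2)$ is empty, since any point of this set would be the unique minimizer in $K_2$ at such an $m$. Thus $K_2$ has a second-largest element $b_2$. By (9), $K_1$ has a second-largest element $b_1<b_2$.

By (P1), $a_i$ is optimal in $K_i$ at $m$ exactly when $L(a_i,m)\le L(b_i,m)$. This inequality fails at $m=0$. Hence $e>0$ and $L(a_i,e)=L(b_i,e)$ for both $i$. Using (P1) once more, we get
$$b_1<b_2<\psi(e)<a_1<a_2,$$
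and therefore
$$L(b_1,e)>L(b_2,e)=L(a_2,e)>L(a_1,e)=L(b_1,e).$$
This contradiction proves part 3. ∎

**Proof of Corollary 9.** Parts 1 and 3 of Theorem 8 settle all non-interpolating classes. For an interpolating class, use part 2 together with Theorem 5. If $F$ is affine, then $\varepsilon_{DA}\le\varepsilon$ always. If $F$ is not affine, merging two equally likely inputs is lossy and gives a violation. ∎

**Proof of Theorem 10.** Put $b(x)=m(p_x)-m(q_x)$ and $\bar b(X')=\mathbb E[b(X)\mid X']$. Both are bounded in absolute value by $\eta$. By the mean value theorem, $\varepsilon$ and $\varepsilon_{DA}$ are within a factor $e^{\omega(\eta)}$ of
$$N=\mathbb E\big[W(h^*(X))\,|b(X)|\big]\quad\text{and}\quad N'=\mathbb E\big[W(h^*_{DA}(X'))\,|\bar b(X')|\big],$$
respectively. The conditional Jensen inequality gives
$$N'\le\mathbb E\big[W(h^*_{DA}(X'))\,|b(X)|\big]=\mathbb E\big[\Lambda(X)\,W(h^*(X))\,|b(X)|\big],$$
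with equality if $b$ does not change sign. Since $b$ vanishes outside $S$, the two bounds containing $e^{\pm2\omega(\eta)}$ follow.

For the other two bounds, let $B\subseteq S$ have positive measure, and let $0<\eta'\le\min\{\eta,1\}$. Put $q_x=(1-\eta')p_x+\eta'p^j$ on $B$ and $q_x=p_x$ elsewhere, where $j\in\{0,1\}$. Then $b$ does not change sign. Since $m(p^0)<m(p^1)$, for at least one $j$ it is not almost everywhere zero. This clean family belongs to $\mathcal N_1$.

By the calculation above, its ratio $\varepsilon_{DA}/\varepsilon$ is within a factor $e^{2\omega(\eta')}$ of a weighted average of $\Lambda$ over $B$. Choose $B$ on which $\Lambda$ is arbitrarily close to $\Lambda_+$, or to $\Lambda_-$, and let $\eta'\to0$. ∎

**Proof of Corollary 11.** Averaging Theorem 6 over the domains gives $A_1\le A(T)$. Conversely, let $A<A(T)$. The proof of Theorem 6 supplies parameters violating (4). For every sufficiently small $w$, inequality (3) then fails, so some model (2) has $\varepsilon_{DA}>A\varepsilon$. Using $E$ different values of $w$ gives pairwise distinct domains with $\bar\varepsilon_{DA}>A\bar\varepsilon$.

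For pooling, regard $(e,X)$ as the original input, with $e$ uniform on $\{1,\dots,E\}$. Its noise error is $\bar\varepsilon$. The kernel that forgets $e$ and applies $T$ produces the pooled problem. Hence $A_2\le\kappa$ by Theorem 6.

For the reverse inequality, assume that $A_2$ is finite and fix $p,q,r_0,r_1,t$ as in Lemma 13. Take $\mu_e=w_e\delta_{x_1}+(1-w_e)\delta_{x_2}$ for two distinct points $x_1,x_2$. Here $w_2,\dots,w_E\in(0,1)$ are fixed and distinct, and $w_1\to0$. Use the labels (2) with $C=\{(1,x_1)\}$. The posterior probability $u$ of $C$ satisfies $0<u\le w_1/w_2$ almost surely under $T(\cdot\mid x_1)$. As in (3),
$$A_2\,\rho(p,q)\ge\int\frac{J(u(x'))}{u(x')}\,T(dx'\mid x_1).$$
Letting $w_1\to0$ and applying Lemma 13 gives $A_2\rho(p,q)\ge\rho(r_1,r_0)/t$. Hence $A_2\ge\kappa$. ∎
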